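\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A\hspace{-3pt}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{Sampling without averaging:\\ Multiscale Langevin samplers at fixed scale separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale annealed Langevin Monte Carlo (\textsc{MultALMC}) estimates the score of a diffusion path with one auxiliary process, and is justified by letting a scale separation parameter $\eps$ tend to zero. We ask what it samples when $\eps$ stays fixed. At a frozen noise level, the overdamped system is exactly solvable, although it is not reversible. For every smooth target, the auxiliary variable has no stationary bias, and the only effect of $\eps$ is to raise the noise density to the power $1/(1+\eps)$. The accelerated system, with friction $\Gamma$, behaves differently. With Gaussian noise of variance $\sigma^2$, it is ergodic for all confining targets, log-concave or not, if and only if $2\sqrt{\Gamma/\eps}+\Gamma^2\sigma^2>1$. Even then, it can misweight two modes by a factor exponential in $d\eps/\Gamma$, where $d$ is the dimension. With Student's t noise of tail index $\alpha$, the overdamped system loses its invariant law at $\eps=\alpha/d$ and, on light-tailed targets, the accelerated system loses it at $\eps=\alpha\Gamma/d$. For each system we give a correction that is exact for every $\eps$ and needs no further gradient evaluations.
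\end{abstract}

\section{Introduction}

To sample along a diffusion path one needs the scores of the noised versions of the target. When only an unnormalised density is available, these are usually learned or estimated by an inner Markov chain. \citet{source} proposed instead to couple the sampler to one auxiliary Langevin process that runs $1/\eps$ times faster. For strongly log-concave targets and Gaussian noise, they proved that their algorithm \textsc{MultALMC} converges to annealed Langevin dynamics on bounded time intervals as $\eps\to0$.

The algorithm is used under other conditions. In the reported experiments $\eps$ lies between $0.05$ and $0.1$, the friction is often of the same size, the dimension reaches $100$, and the noise may be heavy-tailed. This raises a question that the averaging limit leaves open: \emph{what does the slow-fast system sample when $\eps$ is fixed?}

The question has content because of one design choice. At low noise, \textsc{MultALMC} drives the slow variable by the gradient of the target potential \emph{evaluated at the fast variable}. The two variables then no longer move in a common potential, and there is no evident invariant law. Our contributions are the following.
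\begin{itemize}
\item We find the invariant measure of the overdamped system for every target, noise distribution and $\eps>0$ (Theorem~\ref{thm:exact}). This gives an annealing error bound at fixed $\eps$ without convexity (Corollary~\ref{cor:anneal}).
\item We determine exactly when the accelerated system is stable for all confining targets (Theorem~\ref{thm:stable}), and compute the mode weights that it produces on a family of multimodal targets (Theorem~\ref{thm:weights}).
\item We locate the value of $\eps$ at which each system ceases to have an equilibrium under Student's t noise (Theorem~\ref{thm:student}).
\item We correct both systems so that their equilibrium is exact for all $\eps$ (Proposition~\ref{prop:fix}).
\end{itemize}

\section{Background and related work}

\subsection{Diffusion paths}

Let $\pi\propto e^{-V_\pi}$ be a target on $\R^d$ and $\nu$ a base density. Throughout, both are smooth and positive, and $\nu$ is even and bounded. For a noise level $\lambda\in(0,1)$, set
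\[
\sigma^2=1-\lambda,\qquad V(y)=V_\pi(y/\sqrt\lambda),\qquad U(w)=-\log\nu(w/\sigma),
\]
and let $\pi_\lambda\propto e^{-V}$ and $\nu_\lambda\propto e^{-U}$. An increasing schedule $\lambda_t$ defines the diffusion path $\mu_t=\pi_{\lambda_t}*\nu_{\lambda_t}$. If $Y\sim\pi_\lambda$ and $W\sim\nu_\lambda$ are independent, the score of $X=Y+W$ has the two expressions
\[
-\E[\nabla U(W)\mid X]=-\E[\nabla V(Y)\mid X].
\]
These are the denoising and the target score identity \citep{debortoli}.

\subsection{Multiscale dynamics}

The fast process of \textsc{MultALMC} is the Langevin diffusion for $Y$ given $X$,
\begin{equation}\label{eq:fast}
\md Y_t=\frac1\eps\big(\nabla U(X_t-Y_t)-\nabla V(Y_t)\big)\md t+\sqrt{\frac2\eps}\,\md\tilde B_t .
\end{equation}
The overdamped sampler changes from the first identity to the second at a level $\tilde\lambda$:
\begin{align}
\md X_t&=-\nabla U(X_t-Y_t)\,\md t+\sqrt2\,\md B_t &&(\lambda<\tilde\lambda),\label{eq:dsi}\\
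\md X_t&=-\nabla V(Y_t)\,\md t+\sqrt2\,\md B_t &&(\lambda\ge\tilde\lambda).\label{eq:over}
\end{align}
Here $B$ and $\tilde B$ are independent Brownian motions. For the accelerated sampler we take unit mass and scalar friction $\Gamma>0$, as in the experiments of \citet{source}. It replaces \eqref{eq:over} by
\begin{equation}\label{eq:acc}
\md X_t=P_t\,\md t,\qquad \md P_t=-\nabla V(Y_t)\,\md t-\Gamma P_t\,\md t+\sqrt{2\Gamma}\,\md B_t .
\end{equation}
Before the switch, both variables move in the potential $V(y)+U(x-y)$, so its Gibbs measure is preserved for every $\eps$. We therefore concentrate on the second stage. We call \eqref{eq:fast}, \eqref{eq:over} the \emph{overdamped system} and \eqref{eq:fast}, \eqref{eq:acc} the \emph{accelerated system}, and write $W_t=X_t-Y_t$.

Except in Corollary~\ref{cor:anneal}, the level $\lambda$ is frozen. We call a system \emph{ergodic} if it does not explode and has an invariant probability measure. That measure is then unique and attracts every initial law in total variation (App.~\ref{app:prelim}).

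\subsection{Related work}

\paragraph{Multiscale samplers}
The closest result is Theorem 4.1 of \citet{source}, described above. It gives no rate in $\eps$ and does not address long times or heavy-tailed noise. Long-time error bounds for other multiscale algorithms are proved by \citet{valsecchi} and \citet{dellanoce}. Annealed Langevin dynamics with a given score is analysed by \citet{guo} and \citet{dalmc}, and in the underdamped case by \citet{nagler}. Corollary~\ref{cor:anneal} uses the Girsanov argument of the first two of these papers. \citet{young} replace the fast process by a particle system and blend the two score identities to reduce variance. We know of no earlier description of the equilibria of the overdamped or accelerated system.

\paragraph{Non-reversible and extended dynamics}
The reversible pair \eqref{eq:fast}, \eqref{eq:dsi} is a familiar extended system in molecular dynamics \citep{maragliano}. Non-reversible samplers are normally built from a prescribed Gibbs measure \citep{ma,li}. We show that the overdamped system belongs to the class of \citet{ma}, for a Gibbs measure other than the one it was built from. That non-reciprocal forces can be balanced by unequal temperatures is known for linear systems \citep{loos}. Our correction of the accelerated system is a non-centred parametrisation in the sense of \citet{papas}.

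\paragraph{Stability and heating}
Noisy gradients heat underdamped samplers \citep{chen}, and uneven heating changes the relative occupation of wells \citep{landauer}. Theorem~\ref{thm:weights} is an explicit instance of these effects. The proof of Theorem~\ref{thm:stable} uses a Lyapunov function of Lur'e type, as in Popov's criterion \citep[Chapter 7]{khalil}.

\section{Sampling at fixed scale separation}\label{sec:structure}

\subsection{Overdamped system: the noise is a momentum}

To treat \eqref{eq:dsi} and \eqref{eq:over} together, let $\omega\in[0,1]$ and couple \eqref{eq:fast} to
\begin{equation}\label{eq:blend}
\md X_t=-\big(\omega\nabla V(Y_t)+(1-\omega)\nabla U(W_t)\big)\md t+\sqrt{2\Sigma}\,\md B_t .
\end{equation}
In the coordinates $(y,w)$, the $x$-gradient at fixed $y$ is $\nabla_w$, and the $y$-gradient at fixed $x$ is $D=\nabla_y-\nabla_w$. The generator is
\[
L=\Sigma\Delta_w-\big(\omega\nabla V+(1-\omega)\nabla U\big)\cdot\nabla_w+\eps^{-1}\big(D\cdot D+(\nabla U-\nabla V)\cdot D\big).
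\]
Put $K=U/(1+\omega\eps)$ and take adjoints with respect to $e^{-V(y)-K(w)}\md y\,\md w$. Since $-D^*D=D\cdot D+(\nabla K-\nabla V)\cdot D$, the last term of $L$ equals $-\eps^{-1}D^*D+\omega\nabla K\cdot(\nabla_y-\nabla_w)$. Outside $D^*D$, the coefficient of $-\nabla K\cdot\nabla_w$ is then $\omega+(1-\omega)(1+\omega\eps)$. Hence, if $\Sigma=1+\eps\omega(1-\omega)$,
\begin{equation}\label{eq:key}
L=-\eps^{-1}D^*D-\Sigma\,\nabla_w^*\nabla_w+\omega\big(\nabla K\cdot\nabla_y-\nabla V\cdot\nabla_w\big).
\end{equation}
For $\omega=0$ and $\omega=1$ the condition reads $\Sigma=1$, which is the value that the algorithm uses. Thus the overdamped system is a reversible diffusion plus a Hamiltonian flow, with position $Y$, momentum $W$ and kinetic energy $U/(1+\eps)$.

\subsection{Accelerated system: the lag acts as negative friction}

Remove the Brownian terms from the accelerated system and let $H=V(y)+U(w)+|p|^2/2$. Since $\nabla U-\nabla V=\eps\dot y$,
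\begin{equation}\label{eq:energy}
\dot H=-\eps|\dot y|^2+\eps\,\dot y\cdot p-\Gamma|p|^2 .
\end{equation}
The middle term supplies energy, because the restoring force is evaluated at a point that trails $X$. The right-hand side is negative definite precisely when $\eps<4\Gamma$. This suggests that the relevant small parameter is $\eps/\Gamma$, as Section~\ref{sec:theory} confirms.

\subsection{Corrected dynamics}\label{sec:fix}

For $\lambda\ge\tilde\lambda$ we propose the following changes.
\begin{itemize}
\item In the overdamped system, multiply $\nabla U$ in \eqref{eq:fast} by $1+\eps$.
\item In the accelerated system, add $P_t\,\md t$ to the right-hand side of \eqref{eq:fast}, so that $Y$ is carried along with $X$.
\end{itemize}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Exact solution of the overdamped system}

\begin{theorem}\label{thm:exact}
Let $\eps>0$ and $K=U/(1+\eps)$.
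\begin{enumerate}
\item[(i)] If $e^{-K}$ is integrable, the overdamped system is ergodic, and the invariant law of $(Y,W)$ is
\[
m=\pi_\lambda\otimes\nu_\lambda^\eps,\qquad \nu_\lambda^\eps\propto\nu_\lambda^{1/(1+\eps)} .
\]
If the two factors have Poincar\'e constants $C_V$ and $C_K$, the law $m_t$ of $(Y_t,W_t)$ satisfies
\[
\chi^2(m_t\,\|\,m)\le\exp\Big(-\frac{2t}{(1+\eps)C_V+C_K}\Big)\chi^2(m_0\,\|\,m).
\]
\item[(ii)] If $e^{-K}$ is not integrable, then $\mathbb P(|X_t|\le R)\to0$ as $t\to\infty$, for every $R$ and every initial law. Here $|X_t|=\infty$ after an explosion.
\end{enumerate}
\end{theorem}

With a Gaussian base, $Y/\sqrt\lambda$ is therefore an exact sample from $\pi$ at equilibrium, however large $\eps$ is, and $X$ has law $\pi_\lambda*\cN(0,(1+\eps)\sigma^2I)$. No convexity or growth condition is needed. Unbiasedness of the score estimator does not explain this, as the next result shows.

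\begin{proposition}\label{prop:blend}
Let $\nu=\cN(0,I)$, $V=a|y|^2/2$ with $a>0$, and $0<\omega<1$. For the blended system \eqref{eq:fast}, \eqref{eq:blend} with $\Sigma=1$, each coordinate of $Y$ has stationary variance strictly less than $1/a$.
\end{proposition}

Identity \eqref{eq:key} also controls the time-dependent sampler, including the switch.

\begin{corollary}\label{cor:anneal}
Let $\nu=\cN(0,I)$, let $\nabla V_\pi$ be Lipschitz, and suppose $M_2=\int|y|^2\md\pi<\infty$. Let the schedule be $C^1$, with $0<\lambda_{t_0}<\tilde\lambda<\lambda_{t_1}<1$. Run \eqref{eq:fast}--\eqref{eq:over} with $\lambda=\lambda_{\kappa t}$ for $t\in[t_0/\kappa,t_1/\kappa]$, starting with $(Y,W)$ at total variation distance $e_0$ from $\pi_{\lambda_{t_0}}\otimes\nu_{\lambda_{t_0}}$. Then, for all $\eps,\kappa>0$,
\[
\big\|\mathrm{Law}\big(Y_{t_1/\kappa}/\sqrt{\lambda_{t_1}}\big)-\pi\big\|_{\mathrm{TV}}\le e_0+\tfrac12\sqrt{\kappa(1+\eps)\mathcal A}+\eps\sqrt{d/8},
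\]
where $\mathcal A=\frac14\int_{t_0}^{t_1}\dot\lambda_t^2\big(\frac{M_2}{\lambda_t}+\frac d{1-\lambda_t}\big)\md t$. With the correction of Section~\ref{sec:fix}, the last term can be dropped, and the resulting bound also holds for $\|\mathrm{Law}(X_{t_1/\kappa})-\mu_{t_1}\|_{\mathrm{TV}}$.
\end{corollary}

The quantity $\mathcal A$ is the usual upper bound on the action of the path. At $\eps=1$, the corrected sampler thus has, up to a factor $\sqrt2$, the annealing bound that $\mathcal A$ gives for exact scores. Making $e_0$ small still requires mixing. The proofs are in App.~\ref{app:over}.

\subsection{Stability of the accelerated system}

In this subsection and the next, $\nu=\cN(0,I)$ and $b=\sigma^{-2}$. We use a standard confinement condition, which allows multimodality and superquadratic growth.

\begin{assumption}\label{ass:conf}
As $|y|\to\infty$, we have $V\to\infty$, $|\nabla V|\to\infty$ and $\limsup\Delta V/|\nabla V|^2\le0$.
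\end{assumption}

\begin{theorem}\label{thm:stable}
The following are equivalent.
\begin{enumerate}
\item[(i)] The parameters satisfy
\begin{equation}\label{eq:threshold}
2\sqrt{\Gamma/\eps}+\Gamma^2\sigma^2>1 .
\end{equation}
\item[(ii)] The accelerated system is ergodic for every target satisfying \textbf{A\ref{ass:conf}}.
\item[(iii)] It is ergodic for $V=a|y|^2/2$, for every $a>0$.
\end{enumerate}
When they hold, the stationary covariance of $Y$ in (iii) is $\theta(a)a^{-1}I$, where
\begin{equation}\label{eq:theta}
\theta(a)=\Big(1-\frac{\eps ab}{\Gamma(a+b)(a+b+\eps\Gamma)}\Big)^{-1}>1 .
\end{equation}
If the left-hand side of \eqref{eq:threshold} is less than $1$, there is a Gaussian target for which the second moment of the system grows exponentially.
\end{theorem}

So Gaussian targets are the worst case, and the range of $\eps$ that is safe at all noise levels is exactly $\eps\le4\Gamma$. See App.~\ref{app:stable} for the proof.

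\subsection{Bias of the mode weights}

The inflation factor $\theta$ depends on the curvature, so modes of different widths are heated differently. We compute the consequence for targets with one long direction. Write $y=(y_1,\bar y)\in\R\times\R^{d-1}$ and
\[
V_\eta(y)=\psi(\eta y_1)+\tfrac12a(\eta y_1)|\bar y|^2,\qquad\eta>0 .
\]

\begin{assumption}\label{ass:funnel}
The functions $\psi$ and $a>0$ are smooth, $a'$ has compact support, $\psi'$ and $\psi''$ are bounded, and $z\psi'(z)\ge|z|-C$ for some $C$.
\end{assumption}

Under the target, $\eta Y_1$ has density $\varrho\propto e^{-\psi}a^{-(d-1)/2}$, whatever the value of $\eta$. By Theorem~\ref{thm:exact}, the overdamped system reproduces $\varrho$ exactly.

\begin{theorem}\label{thm:weights}
Suppose that \eqref{eq:threshold} and \textbf{A\ref{ass:funnel}} hold. For small $\eta$, the accelerated system with $V=V_\eta$ is ergodic. As $\eta\to0$, the stationary laws of $\eta X_1$ and $\eta Y_1$ converge weakly to the density proportional to
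\[
\varrho(z)\exp\Big(-\frac{d-1}2\int_{a(0)}^{a(z)}\frac{\theta(u)-1}u\,\md u\Big).
\]
In particular, let $a=b/3$ on $(-\infty,-1]$ and $a=3b$ on $[1,\infty)$. Then the limiting odds of $\{z\ge1\}$ against $\{z\le-1\}$ are at most the true odds multiplied by
\begin{equation}\label{eq:odds}
\exp\Big(-\frac{(d-1)\eps}{4\Gamma(1+\eps\Gamma\sigma^2)}\Big).
\end{equation}
\end{theorem}

In this example one can choose $\psi$ so that $\varrho$ has two well-separated modes of equal mass. Their transverse widths differ only by a factor of three. For bounded friction, accurate weights therefore require $\eps=O(\Gamma/d)$. The proof is in App.~\ref{app:weights}.

\subsection{Heavy-tailed diffusions}

\begin{assumption}\label{ass:light}
$\nabla V$ is Lipschitz, and $y\cdot\nabla V(y)\ge c|y|^2-C$ for some $c,C>0$.
\end{assumption}

\begin{theorem}\label{thm:student}
Let $\nu(x)\propto(1+|x|^2/\alpha)^{-(\alpha+d)/2}$ with $\alpha>0$.
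\begin{enumerate}
\item[(i)] For every target, the overdamped system is ergodic if and only if $\eps<\alpha/d$. At equilibrium, $W$ is a scaled Student's t variable with tail index $(\alpha-\eps d)/(1+\eps)$.
\item[(ii)] Under \textbf{A\ref{ass:light}}, the accelerated system is ergodic if $\eps<\alpha\Gamma/d$, and has no invariant probability measure if $\eps>\alpha\Gamma/d$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:student}. The corrections remove all the thresholds and stationary biases above (App.~\ref{app:fix}).

\begin{proposition}\label{prop:fix}
For every $\eps>0$, the corrected overdamped system has invariant law $\pi_\lambda\otimes\nu_\lambda$. If $\nabla V\in L^1(\pi_\lambda)$ and $\nabla U\in L^1(\nu_\lambda)$, then for all $\eps,\Gamma>0$ the corrected accelerated system is stationary when $(Y_0,W_0,P_0)\sim\pi_\lambda\otimes\nu_\lambda\otimes\cN(0,I)$.
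\end{proposition}

\section{Numerical illustration}

We evaluate our formulas at the hyperparameters reported by \citet[App.~D]{source} for their 50-dimensional mixtures. No simulation is involved.

\paragraph{Gaussian noise}
They take $\eps=0.05$, $\tilde\lambda=0.6$ and a linear schedule. The friction is $0.01$ for the first half of the run and then rises linearly to $0.5$. The initial value violates \eqref{eq:threshold}, since $2\sqrt{0.01/0.05}<0.9$. By the time of the switch, however, $\Gamma=0.108$ and \eqref{eq:threshold} holds. Their friction schedule thus enters the stable region shortly before it is needed. The factor \eqref{eq:odds} is below $1/280$ at the switch and below $1/3$ at every later level. These figures refer to the targets of Theorem~\ref{thm:weights}, whose modes have unequal widths, unlike the components of their Gaussian mixtures.

\paragraph{Student's t noise}
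With $d=50$, $\eps=0.05$ and $\Gamma\le0.5$, the overdamped system has no equilibrium for $\alpha\le2.5$. On light-tailed targets, the accelerated system has none for $\alpha<5$.

\section{Discussion}

With Gaussian noise, overdamped \textsc{MultALMC} needs no scale separation to have the target as its equilibrium. The accelerated version does need it, on a scale set by the friction and the dimension. Carrying the fast variable along with the slow one removes this requirement.

Our results concern continuous time, and those for the accelerated system concern a frozen noise level. We do not estimate how much of the weight error survives the final stage of the implemented algorithm, which is plain Langevin dynamics. Exact invariance also does not imply fast mixing between modes. Theorem~\ref{thm:student}(ii) leaves open the critical case and heavy-tailed targets, and we have not treated the modified It\^o fast process of \citet{source}.

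\appendix

\section{Preliminaries}\label{app:prelim}

We write $L$ for the generator of the system under study and $\cG(F)=\frac12L(F^2)-FLF$, so that $L\phi(F)=\phi'(F)LF+\phi''(F)\cG(F)$. Positive constants $c,C$ may change from line to line. All our systems have smooth drift and constant diffusion matrix. We use four standard facts.

\paragraph{(F1) Irreducibility.}
If one of the frozen systems does not explode, its transition probabilities are equivalent to Lebesgue measure. Indeed, by Girsanov's theorem its law on bounded time intervals is equivalent to that of the Gaussian process obtained by deleting the drift of every component that carries noise. An invariant probability measure is then unique, equivalent to Lebesgue measure, and attracts every initial law in total variation, by Doob's theorem \citep{kulik}.

\paragraph{(F2) Lyapunov criterion \citep{meyn}.}
Let $\Lambda$ be smooth and bounded below. If $\Lambda\to\infty$ at infinity and $L\Lambda\le-c$ outside a compact set, the system is ergodic. If $L\Lambda\le C-f$ with $f\ge0$, every invariant probability measure $m$ satisfies $\int f\,\md m\le C$.

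\paragraph{(F3) Stationary identity.}
If $m$ is an invariant probability measure, $F$ is smooth, and $F,LF,\cG(F)\in L^1(m)$, then $\int LF\,\md m=0$ by It\^o's formula.

\paragraph{(F4) Superposition \citep{trevisan}.}
Suppose that a weakly continuous curve of probability measures solves the Fokker--Planck equation of an SDE on a bounded time interval, and that the coefficients are integrable along the curve. Then some weak solution has these marginals. For locally Lipschitz coefficients, it is the unique solution with that initial law.

\section{Theoretical guarantees}

\subsection{The overdamped system}\label{app:over}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $m=e^{-V(y)-K(w)}\md y\,\md w$, normalised if it is finite. Norms and inner products are those of $L^2(m)$. The Hamiltonian term in \eqref{eq:key} equals $\nabla_w^*\nabla_y-\nabla_y^*\nabla_w$. Hence, for $f,h\in C_c^\infty$,
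\[
-\langle Lf,h\rangle=\mathfrak a(f,h):=\eps^{-1}\langle Df,Dh\rangle+\langle\nabla_wf,\nabla_wh\rangle-\langle\nabla_yf,\nabla_wh\rangle+\langle\nabla_wf,\nabla_yh\rangle .
\]
Put $\cE(f)=\mathfrak a(f,f)=\eps^{-1}\|Df\|^2+\|\nabla_wf\|^2$. Since $\nabla_y=D+\nabla_w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coercive}
\|\nabla_yf\|^2\le(1+\eps)\cE(f),\qquad\|\nabla_wf\|^2\le\cE(f).
\end{equation}
So for $s>0$ the form $\mathfrak a+s\langle\cdot,\cdot\rangle$ is bounded and coercive on $H^1(m)$, and $\mathfrak a$ generates a strongly continuous contraction semigroup $T_t$ on $L^2(m)$.

We check that $T_t$ is the transition semigroup of the SDE, killed at explosion. The resolvent of the SDE is the limit of the resolvents with Dirichlet conditions on the balls $B_n$. These solve the variational problem for $\mathfrak a+s\langle\cdot,\cdot\rangle$ on $H_0^1(B_n)$. By truncation, the union of these spaces is dense in $H^1(m)$. C\'ea's lemma then shows that the limit is the resolvent of $\mathfrak a$.

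(i) If $m$ is finite, then $1\in H^1(m)$ and $\mathfrak a(1,\cdot)=\mathfrak a(\cdot,1)=0$, so $T_t1=T_t^*1=1$. The first identity excludes explosion from almost every starting point, and hence from every point by elliptic regularity. The second says that $m$ is invariant. By tensorisation and \eqref{eq:coercive},
\[
\mathrm{Var}_m(f)\le C_V\|\nabla_yf\|^2+C_K\|\nabla_wf\|^2\le\big((1+\eps)C_V+C_K\big)\cE(f).
\]
The density $f_t=\md m_t/\md m=T_t^*f_0$ satisfies $\frac{\md}{\md t}\mathrm{Var}_m(f_t)=-2\cE(f_t)$, which gives the rate.

(ii) Let $m$ be infinite and $f\in L^2(m)$. Then $\int_0^\infty\cE(T_tf)\,\md t\le\|f\|^2/2$, and $t\mapsto T_tf$ is uniformly continuous in $L^2(m)$. Given $t_n\to\infty$, choose $t_n'$ with $t_n'-t_n\to0$ and $\cE(T_{t_n'}f)\to0$. By \eqref{eq:coercive}, every weak limit point of $T_{t_n}f$ has zero gradient. It is a constant in $L^2(m)$, so it vanishes. Thus $T_tf\to0$ weakly.

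Apply this to $f=\mathbf 1\{|y+w|\le R\}$, which is in $L^2(m)$ because $e^{-K}$ is bounded and $e^{-V}$ is integrable. The claim follows for initial laws with a density in $L^2(m)$, and by approximation for all absolutely continuous ones. This suffices, since the law at time $1$ of the killed process is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blend}]
Take $d=1$ and $b=\sigma^{-2}$. The drift matrix $A$ of $(x,y)$ has negative trace and determinant $ab/\eps$, so it is stable. The stationary variance of $Y$ is affine in $\Sigma$, with slope $2\int_0^\infty(e^{tA})_{yx}^2\,\md t$. The slope is positive because $A_{yx}=b/\eps\ne0$. By \eqref{eq:key}, the variance equals $1/a$ at $\Sigma=1+\eps\omega(1-\omega)>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anneal}]
Let $\hat m_t$ be the law $\pi_\lambda\otimes\nu_\lambda$ before the switch and $\pi_\lambda\otimes\nu_\lambda^\eps$ after it, where $\lambda=\lambda_{\kappa t}$. By \eqref{eq:key}, the Fokker--Planck operator at time $t$ annihilates $\hat m_t$. Within each stage, $\hat m_t$ is transported by the dilations
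\[
u_Y=\frac{\kappa\dot\lambda}{2\lambda}\,y,\qquad u_W=-\frac{\kappa\dot\lambda}{2(1-\lambda)}\,w .
\]
Add $u_Y$ to the drift of $Y$ and $u_Y+u_W$ to the drift of $X$. By (F4), this reference process has marginals $\hat m_t$ throughout a stage if it begins the stage with that law.

Start the sampler from the same law. By Girsanov's theorem, the relative entropy of the reference path law with respect to that of the sampler on stage $j\in\{1,2\}$ is
\[
\mathcal K_j=\frac14\int\big(\E|u_Y+u_W|^2+\eps\,\E|u_Y|^2\big)\md t=\frac14\int\big((1+\eps)\E|u_Y|^2+\E|u_W|^2\big)\md t .
\]
The cross term vanishes because $W$ is centred and independent of $Y$ under $\hat m_t$. Since $\E|Y|^2=\lambda M_2$ and $\E|W|^2\le(1+\eps)(1-\lambda)d$, we obtain $\mathcal K_1+\mathcal K_2\le\kappa(1+\eps)\mathcal A/4$. At the switch,
\[
\mathrm{KL}(\nu_\lambda^\eps\,\|\,\nu_\lambda)=\tfrac d2\big(\eps-\log(1+\eps)\big)\le d\eps^2/4 .
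\]
Markov kernels contract total variation. By Pinsker's inequality, the final law of $(Y,W)$ is therefore within
\[
e_0+\sqrt{\mathcal K_1/2}+\eps\sqrt{d/8}+\sqrt{\mathcal K_2/2}\le e_0+\sqrt{\mathcal K_1+\mathcal K_2}+\eps\sqrt{d/8}
\]
of $\hat m_{t_1/\kappa}$. The correction replaces $U$ by $(1+\eps)U$ in the second stage. Then $\hat m_t=\pi_\lambda\otimes\nu_\lambda$ throughout, and the switch costs nothing.
\end{proof}

\subsection{Stability of the accelerated system}\label{app:stable}

The target enters the accelerated system only through its gradient. In the next lemma, one coordinate $g$ of the gradient is treated as a free variable.

\begin{lemma}\label{lem:storage}
Suppose that \eqref{eq:threshold} holds. There are a positive definite quadratic form $q(w,p)$ on $\R^2$ and $c>0$ such that, for all $g,w,p\in\R$ and with $r=(bw-g)/\eps$,
\begin{equation}\label{eq:storage}
gr+(p-r)\,\partial_wq-(g+\Gamma p)\,\partial_pq\le-c\,(g^2+w^2+p^2).
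\end{equation}
\end{lemma}

\begin{proof}
The map $(g,w,p)\mapsto(r,w,p)$ is invertible. So it suffices to make the left-hand side negative definite in $(r,w,p)$.

Suppose first that $\eps<4\Gamma$. For $q=\frac b2w^2+\frac12p^2+\delta wp$, the left-hand side is
\[
-\eps r^2+\eps rp-\Gamma p^2+\delta\big(p^2-pr+\eps wr-\Gamma wp-bw^2\big).
\]
The first three terms are negative definite in $(r,p)$, and the bracket equals $-bw^2$ when $r=p=0$. Any sufficiently small $\delta>0$ works.

Now let $\eps\ge4\Gamma$. Define $\zeta_0,\zeta_1,\zeta_2$ by
\[
w=(\eps-\Gamma)\zeta_0-\zeta_1,\qquad p=b\zeta_0+\eps\zeta_1,\qquad r=b\zeta_0+\Gamma\zeta_1+\zeta_2 .
\]
The first two equations have determinant $\eps(\eps-\Gamma)+b>0$, so $(\zeta_0,\zeta_1)$ are coordinates for $(w,p)$. Substitution gives
\[
-g=\Gamma b\zeta_0+(b+\eps\Gamma)\zeta_1+\eps\zeta_2,\qquad p-r=(\eps-\Gamma)\zeta_1-\zeta_2,\qquad-g-\Gamma p=b\zeta_1+\eps\zeta_2 .
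\]
Hence the operator applied to $q$ in \eqref{eq:storage} is $\zeta_1\partial_{\zeta_0}+\zeta_2\partial_{\zeta_1}$. Take
\[
q=\tfrac b2(b+\eps\Gamma+\Gamma^2)\zeta_0^2+k\zeta_0\zeta_1+\tfrac12(b+2\eps\Gamma)\zeta_1^2 .
\]
The terms in $\zeta_0\zeta_1$ and $\zeta_1\zeta_2$ cancel, and the left-hand side of \eqref{eq:storage} is the negative of
\[
\Gamma b^2\zeta_0^2+\big(b(\eps+\Gamma)-k\big)\zeta_0\zeta_2+\eps\zeta_2^2+(\Gamma b+\eps\Gamma^2-k)\zeta_1^2 .
\]
This is positive definite if $|b(\eps+\Gamma)-k|<2b\sqrt{\eps\Gamma}$ and $k<\Gamma b+\eps\Gamma^2$. Condition \eqref{eq:threshold} is equivalent to $b(\sqrt\eps-\sqrt\Gamma)^2<\Gamma b+\eps\Gamma^2$. So both inequalities hold for $k$ slightly larger than $b(\sqrt\eps-\sqrt\Gamma)^2$.

Finally, put $g=0$. By \eqref{eq:storage}, $q$ strictly decreases along the non-zero solutions of $\dot w=p-bw/\eps$, $\dot p=-\Gamma p$. These tend to zero, so $q$ is positive definite.
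\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{(i) implies (ii).} Let $\Lambda=V(y)+\sum_iq(w_i,p_i)$. Applying Lemma~\ref{lem:storage} with $g=\partial_iV$ in each coordinate gives
\begin{equation}\label{eq:lyap}
L\Lambda\le-c\big(|\nabla V|^2+|w|^2+|p|^2\big)+\eps^{-1}\Delta V+C .
\end{equation}
Under \textbf{A\ref{ass:conf}}, $\Lambda\to\infty$ and $L\Lambda\to-\infty$ at infinity, so (F2) applies. Clearly (ii) implies (iii).

\emph{(iii) implies (i).} For $V=a|y|^2/2$ the coordinates decouple, so take $d=1$. The eigenvalues of the drift matrix are the roots of
\[
(z^2+\Gamma z)(\eps z+a+b)+ab .
\]
By the Routh--Hurwitz criterion, they all have negative real part if and only if
\[
\mathcal R(a):=\Gamma(a+b)(a+b+\eps\Gamma)-\eps ab>0,
\]
and one of them has positive real part if $\mathcal R(a)<0$. A left eigenvector with eigenvalue $z$ gives a complex linear functional $\ell$ of $(x,y,p)$ with $\md\ell=z\ell\,\md t$ plus a Brownian term. This term is non-zero, since only multiples of $x$ carry no noise and $x$ is not an eigenfunction. So there is no invariant law if $\mathcal R(a)\le0$, and $\E|\ell_t|^2$ grows exponentially if $\mathcal R(a)<0$.

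If \eqref{eq:threshold} fails, then $\eps>4\Gamma$, so $a=b(\sqrt{\eps/\Gamma}-1)$ is positive. For this value,
\[
\mathcal R(a)=\eps b(a+b)\big(2\sqrt{\Gamma/\eps}+\Gamma^2\sigma^2-1\big)\le0 .
\]
This proves the implication and the last claim of the theorem.

\emph{The variance.} Apply (F3) to $x^2$, $xp$, $p^2$, $yp$ and $y^2$. Using the first identity to simplify the others, we get
\begin{equation}\label{eq:moments}
\begin{gathered}
\E xp=0,\qquad\E p^2=a\,\E xy,\qquad\Gamma\,\E p^2=\Gamma-a\,\E yp,\\
(a+b+\eps\Gamma)\,\E yp=-\eps a\,\E y^2,\qquad(a+b)\,\E y^2=1+b\,\E xy .
\end{gathered}
\end{equation}
For $\theta=a\,\E y^2$ these give
\[
(a+b)\theta=a+b\,\E p^2=a+b+\frac{\eps ab\,\theta}{\Gamma(a+b+\eps\Gamma)} .
\]
Since $\mathcal R(a)>0$, the only solution is \eqref{eq:theta}.
\end{proof}

\subsection{Bias of the mode weights}\label{app:weights}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
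All constants below are independent of $\eta$, for $\eta$ small.

\emph{Step 1: uniform moment bounds.} With $q$ from Lemma~\ref{lem:storage}, let
\[
S=\tfrac12a(\eta y_1)|\bar y|^2+\sum_{i=1}^dq(w_i,p_i),\qquad N=|\nabla V_\eta|^2+|w|^2+|p|^2 .
\]
Then $S$ is comparable to $|\bar y|^2+|w|^2+|p|^2$, and $N\ge cS$. The function $S+\psi(\eta y_1)$ satisfies \eqref{eq:lyap}, whose derivation did not use \textbf{A\ref{ass:conf}}. Moreover,
\[
\Delta V_\eta\le C+C\eta^2N,\qquad|L[\psi(\eta y_1)]|\le C\eta(1+\sqrt N).
\]
Hence $LS\le C-cN$. Also $\cG(S)\le C(1+N)$. For a small fixed $\delta>0$ it follows that
\[
Le^{\delta S}=\delta e^{\delta S}\big(LS+\delta\,\cG(S)\big)\le\delta e^{\delta S}(C-cS)\le C'-e^{\delta S}.
\]
Next set $z=\eta(x_1+p_1/\Gamma)$. It differs from both $\eta x_1$ and $\eta y_1$ by at most $C\eta\sqrt S$. From \eqref{eq:acc},
\begin{equation}\label{eq:slowz}
\frac\Gamma{\eta^2}L\phi(z)=\phi''(z)-\Big(\psi'(\eta y_1)+\tfrac12a'(\eta y_1)|\bar y|^2\Big)\phi'(z).
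\end{equation}
For $\phi=z^2/2$, \textbf{A\ref{ass:funnel}} bounds the right-hand side by $-|z|+C(1+S)^{3/2}\le-|z|+C_1e^{\delta S}$. The function $\Lambda=\Gamma z^2/(2\eta^2)+(C_1+1)e^{\delta S}$ tends to infinity at infinity, and $L\Lambda\le C-|z|-e^{\delta S}$. By (F2), the system is ergodic and at equilibrium
\begin{equation}\label{eq:tight}
\E\big[|z|+e^{\delta S}\big]\le C .
\end{equation}
So the stationary laws of $(z,\bar x,\bar y,\bar p)$ are tight. Let $\bar m$ be a weak limit point as $\eta\to0$. By \eqref{eq:tight}, expectations of continuous functions that are bounded in $z$ and grow polynomially in the other variables pass to the limit.

\emph{Step 2: the transverse variance.} Let $\chi\in C_c^\infty(\R)$, let $i\ge2$, and let $F$ be a quadratic monomial in $(x_i,y_i,p_i)$. The noises driving $z$ and $F$ are independent, so
\[
L(\chi(z)F)=\chi(z)LF+F\,L\chi(z).
\]
By \eqref{eq:slowz} and \eqref{eq:tight}, the last term has expectation $O(\eta^2)$. The function $LF$ is the same as for a Gaussian target, with $a(\eta y_1)$ in place of $a$. Apply (F3) and let $\eta\to0$. As $\chi$ is arbitrary, the conditional second moments of $(x_i,y_i,p_i)$ given $z$ under $\bar m$ satisfy \eqref{eq:moments} with $a=a(z)$. Therefore
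\[
\E_{\bar m}\big[|\bar y|^2\mid z\big]=(d-1)\,\theta(a(z))/a(z).
\]

\emph{Step 3: the marginal.} Apply (F3) to \eqref{eq:slowz} with $\phi'\in C_c^\infty(\R)$ and let $\eta\to0$. By Step 2, the $z$-marginal $\bar\varrho$ of $\bar m$ satisfies
\[
\int(\phi''-\Psi'\phi')\,\md\bar\varrho=0,\qquad\text{where }\ \Psi'=\psi'+\frac{d-1}2\,\theta(a)\frac{a'}a .
\]
This says that $(e^\Psi\bar\varrho)'=0$ as a distribution. Thus $\bar\varrho\propto e^{-\Psi}$, which is the stated density. It does not depend on the limit point, so the laws of $z$, $\eta X_1$ and $\eta Y_1$ all converge to it.

For \eqref{eq:odds}, the inequality $(1-s)^{-1}-1\ge s$ on $[0,1)$ gives
\[
\int_{b/3}^{3b}\frac{\theta(u)-1}u\,\md u\ge\frac\eps{\Gamma(1+\eps\Gamma/b)}\int_{b/3}^{3b}\frac{b\,\md u}{(u+b)^2}=\frac\eps{2\Gamma(1+\eps\Gamma\sigma^2)} .\qedhere
\]
\end{proof}

\subsection{Heavy-tailed diffusions}\label{app:student}

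\begin{proof}[Proof of Theorem~\ref{thm:student}]
(i) We have $e^{-K}\propto(1+|w|^2/(\alpha\sigma^2))^{-(\alpha'+d)/2}$ with $\alpha'=(\alpha-\eps d)/(1+\eps)$. This is integrable exactly when $\alpha'>0$. Apply Theorem~\ref{thm:exact}.

(ii) The drift is Lipschitz, so there is no explosion. The force $\nabla U(w)=(\alpha+d)w/(\alpha\sigma^2+|w|^2)$ is bounded. By \textbf{A\ref{ass:light}},
\[
L|y|^2\le C-c|y|^2,\qquad L|p|^2\le C(1+|y|^2)-\Gamma|p|^2 .
\]
For large $k$, the function $Q=1+k|y|^2+|p|^2$ therefore satisfies $LQ\le C_0-c_0Q$. Also $|LQ|+\cG(Q)\le CQ$.

The target cancels from the equation for $Z=X+(P-\eps Y)/\Gamma$:
\[
\Gamma\,\md Z_t=-\nabla U(W_t)\,\md t+\sqrt{2\Gamma}\,\md B_t-\sqrt{2\eps}\,\md\tilde B_t .
\]
Let $J=\Gamma|Z|^2/2$ and $\beta=d\eps/\Gamma-\alpha$, and suppose $\beta\ne0$. Then
\[
LJ=\beta+\big(\alpha+d-w\cdot\nabla U\big)-(Z-w)\cdot\nabla U,\qquad|Z-w|\le C\sqrt Q .
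\]
Both $\alpha+d-w\cdot\nabla U$ and $\nabla U$ are bounded and tend to zero as $|w|\to\infty$. Fix $\delta>0$ with $\delta C_0\le|\beta|/2$. Young's inequality gives
\[
|LJ-\beta|\le\tfrac12\delta c_0Q+e(w),
\]
where $e$ is bounded and tends to zero at infinity. Outside a compact set of the state space, either $|w|$ or $Q$ is large, so that $e(w)-\frac12\delta c_0Q\le|\beta|/4$.

If $\beta<0$, it follows that $L(J+\delta Q)\le\beta/4$ outside a compact set. Since $J+\delta Q\to\infty$ at infinity, (F2) gives ergodicity.

If $\beta>0$, put $F=J-\delta Q$. Then $LF\ge\beta/4$ outside a compact set, and in particular on $\{F\ge F_0\}$ for some $F_0>0$. Moreover $|LF|\le CQ$ and $\cG(F)\le C(F^++Q)$. Suppose that $m$ is an invariant probability measure. By (F2), $Q\in L^1(m)$.

Choose smooth functions $h,\chi$ with values in $[0,1]$ as follows. The function $h$ is non-decreasing, vanishes below $F_0$ and equals $1$ above $F_0+1$. The function $\chi$ equals $1$ below $1$ and vanishes above $2$. Let $\phi_n$ be a primitive of $h(s)\chi(s/n)$. It is bounded, and $\phi_n''\ge-Cn^{-1}\mathbf 1_{[n,2n]}$. By (F3),
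\[
0=\int\big(\phi_n'(F)LF+\phi_n''(F)\cG(F)\big)\md m\ge\frac\beta4\,m(F_0+1\le F\le n)-C\int_{\{F\ge n\}}Q\,\md m .
\]
Letting $n\to\infty$ shows that the non-empty open set $\{F>F_0+1\}$ has measure zero. This contradicts (F1).
\end{proof}

\subsection{Corrected dynamics}\label{app:fix}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
The first claim is Theorem~\ref{thm:exact} with $(1+\eps)U$ in place of $U$. For the second, the added drift cancels $P_t\,\md t$ in the equation for $W$. Take adjoints with respect to $m\propto e^{-V(y)-U(w)-|p|^2/2}$. In the coordinates $(y,w,p)$, the generator is
\[
L=-\eps^{-1}D^*D-\Gamma\,\nabla_p^*\nabla_p+\big(p\cdot\nabla_y-\nabla V\cdot\nabla_p\big).
\]
Each of the three terms, applied to a function in $C_c^\infty$, has integral zero against $m$. So the constant curve $m$ solves the Fokker--Planck equation. The drift is in $L^1(m)$ by assumption, and (F4) applies.
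\end{proof}

\end{document}
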